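# IDENTITIES FOR THE SUPREMUM IN A MULTI-DIMENSIONAL SPACE AND THEIR DEPENDENCE ON THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known rules of calculation for Tanino's supremum hold for every ordering cone. We ask whether all rules do. We consider identities between suprema and infima formed with finite unions, sums and changes of sign. The variables stand for arbitrary subsets of $R^p$, $p\ge2$, and the cone is pointed, closed and convex with nonempty interior. In Part I we show that an identity in which no supremum stands under a minus sign is valid for all cones or for none, and we decide which. In Part II an infimum may occur inside a supremum. A class of cones is then defined by an identity if and only if it is invariant under linear isomorphisms and is $\Pi^1_1$, a very weak condition of definability. For example, one identity is valid exactly for polyhedral cones, another exactly for linear images of Lorentz cones, and another exactly when $p$ is prime.

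## CONTENTS

1. Introduction

*Part I: Identities for the Supremum Alone*

2. Definition of identities
3. Independence of the cone, and its limit

*Part II: Identities for the Supremum and the Infimum*

4. A necessary condition on classes of cones
5. Approximate solutions and grids
6. Arithmetic on a grid
7. Classes of cones defined by identities
8. Conclusion

## 1. Introduction

Tanino [1] compared several definitions of the supremum of a set in $R^p$. He selected the one based on weak efficiency, which goes back to Nieuwenhuis [2], because it retains the useful properties of the scalar supremum. His conjugate duality rests on rules such as
$$\operatorname{Sup}(Y_1+\operatorname{Sup}Y_2)=\operatorname{Sup}(Y_1+Y_2),\qquad \operatorname{Sup}(\operatorname{Inf}Y)=\operatorname{Inf}Y .$$
These rules were developed further in [3]–[6]. They hold in every dimension and for every ordering cone. It is natural to ask whether this is true of all such rules and, if not, how much of the cone they can detect.

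We answer this question for $p\ge2$, for finite expressions, and for variables ranging over arbitrary subsets of $R^p$. In Part I we show that rules for the supremum alone detect nothing (Theorem 3.1). Part II allows an infimum inside a supremum, as in the optimal value of Tanino's dual problem. One such nesting suffices to express every linearly invariant $\Pi^1_1$ property of the cone, and no identity expresses any other property (Theorem 7.1). A property is $\Pi^1_1$ if it can be stated, in terms of the interior integer points of the cone, with quantifiers over integers and universal quantifiers over sets of integers. Along the way we find that the identities valid for all cones cannot be listed by an algorithm (Theorem 6.1).

The closest earlier results lie outside optimization. Bergman [7] studied identities that distinguish the lattices of convex sets in different dimensions. Urquhart [8] and, recently, Galatos, Jipsen, Knudstorp and Ramanayake [9] proved undecidability for broad classes of algebras with a residuated operation. Halpern [10] showed that addition of integers with a free set variable has a $\Pi^1_1$-complete theory. Jeż and Okhotin [11] determined which sets of integers are defined by systems of equations, and we use their theorem. These works do not concern ordering cones, and we know of no earlier description of the properties of a cone that identities express.

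The main difficulty is that the failure of an identity yields hypotheses only up to an error. We remove the error on discrete subgroups by the method of Hyers [12]. These subgroups cannot span $R^p$, so we recover the cone by comparing two of them along a common line.

# Part I: Identities for the Supremum Alone

## 2. Definition of identities

In this section we fix the notation and say what an identity is. A *cone* will always be a pointed closed convex cone $D\subset R^p$ with nonempty interior. We write $y\leqq y'$ if $y'-y\in D$, and $y<y'$ if $y'-y\in\operatorname{int}D$. As in [1], $\bar R^p=R^p\cup\{\pm\infty\}$. For $Y\subset\bar R^p$, the set $B(Y)$ consists of the points strictly below some point of $Y$, and $A(Y)$ of those strictly above some point of $Y$. Then
$$\operatorname{Sup}Y=\{y: y\notin B(Y),\ B(\{y\})\subset B(Y)\},\qquad \operatorname{Inf}Y=-\operatorname{Sup}(-Y).$$
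We use the following facts from Section 4 of [1], and their analogues for Inf.

- (T1) $B(\operatorname{Sup}Y)=B(Y)$. Hence $\operatorname{Sup}Y=\operatorname{Sup}Y'$ if and only if $B(Y)=B(Y')$.
- (T2) $\bar R^p$ is the disjoint union of $\operatorname{Sup}Y$, $A(\operatorname{Sup}Y)$ and $B(\operatorname{Sup}Y)$.
- (T3) $\operatorname{Sup}Y$ is $\{-\infty\}$ if $B(Y)=\emptyset$, is $\{+\infty\}$ if $B(Y)\supset R^p$, and otherwise is the boundary of $B(Y)\cap R^p$.
- (T4) $B$ commutes with unions, and with sums in which $+\infty-\infty$ does not occur.

In particular $\operatorname{Inf}\{0\}$ is the boundary of $D$, and the finite points below it form $R^p\setminus D$.

**Definition 2.1** An *expression* is formed from variables and $\{0\}$ by finitely many applications of $\cup$, $+$, change of sign and Sup. It is a *polynomial* if Sup does not occur. An *identity* is an equation between two expressions, each beginning with Sup or Inf. It is *valid for $D$* if it holds whenever the variables are replaced by subsets of $R^p$ in such a way that $+\infty-\infty$ does not occur.

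## 3. Independence of the cone, and its limit

Call an identity *pure* if no Sup stands under a minus sign. In particular, a pure identity contains no Inf. Let $P^\circ$ be the polynomial obtained by erasing every Sup in $P$.

**Theorem 3.1** *Let $p\ge2$. A pure identity $P=Q$ is valid for $D$ if and only if $P^\circ=Q^\circ$ holds for all subsets of all abelian groups. This condition is independent of $D$ and can be decided by an algorithm.*

(Proof) Induction with (T1) and (T4) gives $B(P)=B(P^\circ)$ and $B(Q)=B(Q^\circ)$. So the condition is sufficient.

Write $P^\circ$ as a union of monomials $\pm Y_{i_1}\pm\dots\pm Y_{i_k}$. For each monomial, let $u_1,\dots,u_k$ be the standard basis of $\mathbb Z^k$ and put $Y_i=\{u_j:i_j=i\}$. Test whether the corresponding point $x=\pm u_1\pm\dots\pm u_k$ lies in $Q^\circ$. If it does, then mapping the $u_j$ to arbitrary elements shows that the monomial is contained in $Q^\circ$ in every abelian group.

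If it does not, take $v\notin D\cup(-D)$ and a homomorphism $\mathbb Z^k\to\mathbb Zv$ that is injective on the finite set $\{x\}\cup Q^\circ$. This gives finite subsets of $\mathbb Zv$ for which a point of $P^\circ$ is not $\leqq$ any point of $Q^\circ$. Points slightly below it lie in $B(P^\circ)\setminus B(Q^\circ)$. The value $+\infty$ never arises, so the identity is not valid. Applying the same test with $P$ and $Q$ exchanged completes the proof. ∎

Thus (T1) and (T4) account for all pure identities. A short example shows that Inf changes the situation.

**Proposition 3.1** *Let $C=\operatorname{Inf}\{0\}$. The identity*
$$\operatorname{Inf}\,[\operatorname{Sup}(Y_1+C)+\operatorname{Sup}(Y_2+C)]=\operatorname{Sup}(Y_1+Y_2+C)$$
*is valid for $D$ if and only if $D$ is linearly isomorphic to $R^p_+$.*

(Proof) Let $U(Y)=\bigcap_{y\in Y}(y+D)$ be the set of upper bounds of $Y$. It equals $R^p\setminus B(Y+C)$, so $\operatorname{Sup}(Y+C)=\operatorname{Inf}U(Y)$. If some $Y_i$ is empty or not bounded above, the two sides of the identity have the same infinite value whenever they are defined. Otherwise the identity says that
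$$U(Y_1)+U(Y_2)=U(Y_1+Y_2),$$
since both of these sets are closed. This is true for the orthant.

Conversely, let $Y_1$ be nonempty and bounded above, and take $Y_2=-U(Y_1)$. Then $0\in U(Y_1+Y_2)$, so some $u\in U(Y_1)$ satisfies $-u\in U(Y_2)$. This $u$ is the least upper bound of $Y_1$. Hence $D$ defines a lattice order. By Yudin's theorem, such a cone is generated by a basis (see [13]). ∎

**Remark 3.1** It follows that the existence of least upper bounds, stated in Theorem 3.1 (1) of [1], requires a cone of this kind. Facts (T1)–(T4) do not depend on that statement.

# Part II: Identities for the Supremum and the Infimum

## 4. A necessary condition on classes of cones

In this section we bound what an identity can express. A formula is *arithmetical* if it is built from recursive relations between integers and from membership in set variables, using connectives and quantifiers over integers. Putting universal (existential) set quantifiers in front gives a $\Pi^1_1$ ($\Sigma^1_1$) formula. Several set quantifiers of the same kind can be merged into one. See [14] for these notions.

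**Definition 4.1** The *code* of $D\subset R^p$ is the pair $(p,\ \mathbb Z^p\cap\operatorname{int}D)$. A class of cones is $\Pi^1_1$ if membership in it is expressed by a $\Pi^1_1$ formula in the code. It is *invariant* if it is closed under linear isomorphisms.

The code determines $D$. Being a code is an arithmetical property of $(p,X)$. It means that $X\ne\emptyset$, that some integer vector $\mu$ satisfies $\langle\mu,q\rangle\ge\sum_i|q^i|$ on $X$, and that $X$ consists of the integer points interior to the convex cone it generates.

**Proposition 4.1** *The class of cones for which a given identity is valid is invariant and $\Pi^1_1$.*

(Proof) Invariance is clear. Let the *trace* of $Y\subset\bar R^p$ record which open rational boxes $Y$ meets and which of $\pm\infty$ it contains. The trace of the result of each operation is arithmetical in the traces of its arguments and the code of $D$. This is evident for unions, for changes of sign and for the infinite points of a sum. For the remaining cases we observe the following.

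- $Y+Y'$ meets a box $O$ if and only if $Y$ and $Y'$ meet boxes whose sum lies in $O$.
- A rational point $q$ lies in $B(Y)$ if and only if $+\infty\in Y$ or $Y$ meets a box with all vertices in $q+\operatorname{int}D$.
- By (T3), $\operatorname{Sup}Y$ meets $O$ if and only if $O$ contains a rational point of $B(Y)$ and a rational point outside $B(Y)$. The infinite cases are also recognized from rational points.

The traces show whether $+\infty-\infty$ occurs. By (T3), the two sides of an identity are equal if and only if their traces are.

Finally, enumerate the boxes as $O_n$. A subset of $R^p$ has the same trace as its closure, which is $R^p\setminus\bigcup_{n\in X}O_n$ for some $X\subset\mathbb N$. This trace is arithmetical in $X$: the set meets $O$ if and only if some closed rational box in $O$ is not covered by finitely many $O_n$ with $n\in X$. Quantifying over one $X$ for each variable gives the required formula. ∎

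The rest of the paper is directed to the converse.

## 5. Approximate solutions and grids

In this section we turn systems of conditions into identities, and then use such systems to describe discrete groups. Fix a variable $E$, and write $kE$ for the sum of $k$ copies of it. For polynomials $P,Q$ we consider three kinds of *conditions*.

- (C1) $P\preceq Q$: every point of $P$ is $\leqq$ some point of $Q$.
- (C2) $P\not>0$: no point of $P$ is $>0$.
- (C3) $\operatorname{Cover}(P,Q)$: every point of $R^p$ is $\geqq$ some point of $P$ or $\leqq$ some point of $Q$.

An *exact solution* of a finite system of conditions is an assignment that satisfies them, with $E=\{e\}$ for some $e>0$, and with $\operatorname{Inf}P,\operatorname{Sup}Q\subset R^p$ in each (C3). A *rough solution* is an assignment together with a point $e\in E$, $e>0$, for which the conditions hold in the following respective forms.

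- (R1) For every $x\in P$ there is $y\in Q$ with $x\leqq y+e$.
- (R2) No $x\in P$ satisfies $x\geqq e$.
- (R3) Every $x\in R^p$ satisfies $x\geqq y$ for some $y\in P$, or $x\leqq y+e$ for some $y\in Q$.

To conditions of the three kinds we associate, respectively,
$$P-\operatorname{Sup}Q,\qquad P,\qquad \operatorname{Inf}P-\operatorname{Sup}Q .$$
Let $\Delta$ be the union of $\operatorname{Inf}\{0\}$ and the expressions associated with the system. The *identity of the system* is
$$\operatorname{Sup}(E\cup\Delta)=\operatorname{Sup}\Delta. \tag{5.1}$$
Since $-\operatorname{Sup}Q=\operatorname{Inf}(-Q)$, only polynomials and infima of polynomials occur inside the outer Sup.

**Lemma 5.1** *(1) If the system has an exact solution, then (5.1) is not valid for $D$.*

*(2) If (5.1) is not valid for $D$, then the system has a rough solution.*

(Proof) (1) The sum $+\infty-\infty$ does not occur. We claim that no point of $\Delta$ is $>0$. This is clear for $\operatorname{Inf}\{0\}$ and for (C2). For (C1), if $x\in P$, $y\in\operatorname{Sup}Q$ and $x>y$, then $y\in B(P)\subset B(Q)$, which is impossible. For (C3), if $x\in\operatorname{Inf}P$, $y\in\operatorname{Sup}Q$ and $x>y$, then the midpoint of $x$ and $y$ violates the condition. Thus $0\in B(E)\setminus B(\Delta)$, and (5.1) fails by (T1).

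(2) By (T1) there are $e\in E$ and $\varepsilon<e$ with $\varepsilon\notin B(\Delta)$. Since $\operatorname{Inf}\{0\}\subset\Delta$, we have $\varepsilon\in D$, and so $e>0$. No point of $\Delta$ is $>\varepsilon$, which gives (R2).

For (R1), let $x\in P$. Then $x-\varepsilon\notin A(\operatorname{Sup}Q)$, so $x-e\in B(\operatorname{Sup}Q)=B(Q)$ by (T2) and (T1). For (R3), a finite point $x\notin A(P)$ lies in $\operatorname{Inf}P$ or below a point of it, by (T2). Again $x-\varepsilon\notin A(\operatorname{Sup}Q)$, and so $x-e\in B(Q)$. ∎

Given $e>0$, we use the scalarizing function of [15] and its norm:
$$\gamma(x)=\min\{t:x\leqq te\},\qquad \|x\|=\max\{\gamma(x),\gamma(-x)\}.$$
The function $\gamma$ is sublinear, and $\gamma(x+te)=\gamma(x)+t$. All distances below refer to this norm.

**Definition 5.1** A *grid* is a subgroup $\Lambda$ of $R^p$ with $\gamma(\lambda)>90$ for all $\lambda\in\Lambda\setminus\{0\}$. It is *wide* if $\gamma(\lambda)\ge100$ for all such $\lambda$.

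For variables $M$ and $M_*$, put $P_M=(M-M)\cup(M+M-M)\cup(M-M-M)$, and consider
$$\{0\}\cup(M-M)\preceq M,\qquad P_M\preceq\{0\}\cup M_*,\qquad M_*+100E\not>0. \tag{5.2}$$
If $\Lambda$ is a wide grid, then $M=\Lambda$ and $M_*=\Lambda\setminus\{0\}$ solve (5.2) exactly.

**Lemma 5.2** *(1) In a rough solution of (5.2), $M$ is at Hausdorff distance at most $5$ from a grid $\Lambda$.*

*(2) The linear span of a grid meets $D$ only at $0$.*

(Proof) (1) Let $x\in P_M$ and $x\geqq-98e$. If $x\leqq y+e$ with $y\in M_*$, then $y+100e\geqq e$, contrary to (R2). Hence $x\leqq e$. Since $P_M=-P_M$, every $x\in P_M$ satisfies
$$\|x\|\le1\qquad\text{or}\qquad\min\{\gamma(x),\gamma(-x)\}>98. \tag{5.3}$$
By the first condition, $M\neq\emptyset$, and for $x,y\in M$ there is $z\in M$ with $\gamma(x-y-z)\le1$. By (5.3), $\|x-y-z\|\le1$. It follows that $0$, $-x$ and $x+y$ are within $1$, $2$ and $3$ of $M$, respectively.

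By (5.3), the relation $\|x-y\|\le1$ is an equivalence on $M$, and different classes are more than $98$ apart. Define the sum of the classes of $x$ and $y$ as the class of a point of $M$ within $3$ of $x+y$. This is well defined and makes the classes an abelian group, because each verification compares two points of $M$ at distance at most $12$.

Choose a representative $\psi(g)$ of each class $g$. Then $\|\psi(g+h)-\psi(g)-\psi(h)\|\le4$. Following Hyers [12], put $\bar\psi(g)=\lim_n2^{-n}\psi(2^ng)$. Consecutive terms differ by at most $2^{1-n}$, so the limit exists and $\|\bar\psi(g)-\psi(g)\|\le4$. The preceding inequality shows that $\bar\psi$ is additive. Its image $\Lambda$ is at Hausdorff distance at most $5$ from $M$. For $g\ne0$,
$$\gamma(\bar\psi(g))\ge\gamma(\psi(g)-\psi(0))-8>90 .$$

(2) Suppose that $d\in D\setminus\{0\}$ lies in the span. The quotient of the span by $\Lambda$ is compact. So there are arbitrarily large $n$ for which $nd$ is within $1$ of some $\lambda\in\Lambda$. For large $n$ we have $\lambda\ne0$ and $\gamma(-\lambda)\le1$, a contradiction. ∎

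By *equations over $\Lambda$* we mean a finite system of equations between subsets of $\Lambda$. They are formed from unknowns, $\{0\}$ and $\Lambda$ by the Boolean operations, $+$ and change of sign. Inclusions are a special case.

**Lemma 5.3** *Any equations can be translated effectively into finitely many conditions with the following properties.*

*(1) In a rough solution of these conditions and (5.2), each point of each unknown $X$ is within $6$ of a unique point of $\Lambda$. The sets $\hat X$ of these points of $\Lambda$ solve the equations.*

*(2) Every solution of the equations in a wide grid extends to an exact solution of these conditions and (5.2).*

(Proof) With auxiliary unknowns, we reduce the equations to relations of two types. The first is $P\subset Q$, where each polynomial contains at most one sum. The second is $X\cap Y=\emptyset$. Here $Y=\Lambda\setminus X$ is expressed by $\Lambda\subset X\cup Y$ and $X\cap Y=\emptyset$, and intersections by De Morgan's law. Replace $\Lambda$ by $M$, and translate the two types into
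$$P\preceq Q,\qquad X-Y+13E\not>0 .$$
For each unknown $X$, add $X\cup(-X)\preceq M$. Statement (2) is immediate.

For (1), let $x\in X$. There are $\lambda,\lambda'\in\Lambda$ with $x\leqq\lambda+6e$ and $-x\leqq\lambda'+6e$. Then $\gamma(-\lambda-\lambda')\le12$, so $\lambda'=-\lambda$ and $\|x-\lambda\|\le6$.

Let $\hat P,\hat Q$ be the values of $P,Q$ on the rounded sets. They are within Hausdorff distance $12$ of $P,Q$. By (R1), each $\lambda\in\hat P$ has some $\lambda'\in\hat Q$ with $\gamma(\lambda-\lambda')\le25$, so $\lambda=\lambda'$. Finally, a common point of $\hat X$ and $\hat Y$ would give $x\in X$ and $y\in Y$ with $x-y+13e\geqq e$, contrary to (R2). ∎

From now on we include equations in our systems, meaning their translations. The next lemma provides a copy of $\mathbb N=\{0,1,\dots\}$, whatever the rank of $\Lambda$ may be. Consider the equations
$$V-V=\{0\},\qquad L=\{0\}\cup(L+V), \tag{5.4}$$
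together with the following conditions on a new variable $H$:
$$L\preceq H,\qquad H+V+8E\preceq H,\qquad H\not>0. \tag{5.5}$$
For any $v\ne0$ in a wide grid, $V=\{v\}$, $L=\mathbb Nv$ and $H=\mathbb N(v+8e)$ solve these exactly.

**Lemma 5.4** *In a rough solution of (5.2), (5.4) and (5.5), we have $\hat V=\{v\}$ with $v\ne0$, and $\hat L=\mathbb Nv$.*

(Proof) Clearly $\hat V$ is a singleton $\{v\}$ and $\hat L\supset\mathbb Nv$. Some point of $V$ is $\geqq v-6e$. Hence each $h\in H$ has some $h'\in H$ with $h'\geqq h+v+e$.

If $\lambda-nv\in\hat L$, then $H$ contains a point $\geqq\lambda-nv-7e$, and after $n$ steps a point $\geqq\lambda+(n-7)e$. For fixed $\lambda$ and large $n$ this contradicts (R2). Taking $\lambda=0$ shows that $v\neq0$. By (5.4), an element $\lambda\in\hat L\setminus\mathbb Nv$ would satisfy $\lambda-nv\in\hat L$ for all $n$. So there is no such element. ∎

## 6. Arithmetic on a grid

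In this section we identify $\mathbb Zv$ with $\mathbb Z$ and compute on it. We rely on the following published result.

**Theorem (Jeż and Okhotin [11])** *Every hyperarithmetical subset of $\mathbb Z$, and in particular every arithmetical one, is a component of the unique solution of a finite system of equations. The unknowns of the system are subsets of $\mathbb Z$, its operations are union and addition, and its constants are ultimately periodic sets.*

Ultimately periodic sets are finite unions of singletons and one-sided arithmetic progressions. They are determined by equations from $\{1\}$ and $\mathbb N$, since for $d\ge1$ the only $X\subset\mathbb N$ with $X=\{0\}\cup(X+\{d\})$ is $d\mathbb N$. We may confine unknowns to $\mathbb Zv=L\cup(-L)$. Therefore *we may use $Yv$ as a constant in our equations for every arithmetical $Y\subset\mathbb Z$.*

Put $k_n=100^{n+1}$. For a sequence $t$ and $T\subset\mathbb N$, write $t(T)=\{t_n:n\in T\}$.

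**Lemma 6.1** *Let $\mathcal T$ be a $\Sigma^1_1$ class of pairs of subsets of $\mathbb N$. There are equations over $\mathbb Z$, with arithmetical constants, in whose solutions two of the unknowns $(K_0,K_1)$ take exactly the values $(k(T_0),k(T_1))$ with $(T_0,T_1)\in\mathcal T$.*

(Proof) Write the defining formula as $\exists T_2\,\theta(T_0,T_1,T_2)$ with $\theta$ arithmetical. Let its number variables be $n_1,\dots,n_h$, with $h\ge1$. We may assume that its atomic formulas are recursive relations or have the form $n_i\in T_j$. Require $K_j\subset k(\mathbb N)$ for $j=0,1,2$, so that $K_j=k(T_j)$ for some $T_j$.

Put $t_{i,n}=k_{h(n+1)+i}$, $P_i=\{t_{i,n}:n\in\mathbb N\}$ and $\Omega=P_1+\dots+P_h$. Represent a tuple $(n_1,\dots,n_h)$ by $\sum_it_{i,n_i}\in\Omega$. We show that the tuples satisfying each subformula form a set expressible in $K_0,K_1,K_2$.

A recursive relation gives a constant. By uniqueness of expansions in base $100$, and since $t_{i,n}\ne k_n$,
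$$\{t_{i,n}:n\in T_j\}=P_i\cap(K_j+\{t_{i,n}-k_n:n\in\mathbb N\}).$$
Adding the sets $P_{i'}$ with $i'\ne i$ gives the set for $n_i\in T_j$. Connectives become Boolean operations within $\Omega$. If $Y$ is the set for a formula, then $\Omega\cap(Y-P_i+P_i)$ is the set for its existential quantification over $n_i$, again by uniqueness of expansions. Finally, require the set for $\theta$ to equal $\Omega$. ∎

This already shows that the rules valid for all cones admit no effective description.

**Theorem 6.1** *For every $\Pi^1_1$ set $J\subset\mathbb N$ there is a computable sequence of identities $I_j$ such that $I_j$ is valid for all cones if $j\in J$, and for no cone with $p\ge2$ if $j\notin J$. Hence the set of identities valid for all cones is not recursively enumerable, nor even arithmetical. The same holds for the identities valid for any one cone with $p\ge2$.*

(Proof) Take (5.2), (5.4), (5.5) and the equations of Lemma 6.1 for $\mathcal T=\{(\{j\},\emptyset):j\notin J\}$. Add $K_0=\{k_jv\}$, writing the right side as a sum of copies of $V$. Let $I_j$ be the identity of this system.

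A rough solution exists only if $j\notin J$. If $j\notin J$ and $p\ge2$, there is an exact solution on a wide grid $\mathbb Zv$, where $v$ is a large multiple of a vector outside $D\cup(-D)$. Now apply Lemma 5.1. For the last assertions, choose $J$ not arithmetical. ∎

To reach the cone, we must attach vectors to the integers. Let $\Gamma$ be the group of finitely supported integer sequences $q=(q^1,q^2,\dots)$, and regard each $\mathbb Z^r$ as a subgroup of it. List its elements recursively, without repetition, in order of the weight $\sum_ii|q^i|$. The list $q_0=0,q_1,q_2,\dots$ satisfies $\sum_i|q_n^i|\le n$.

Put $k'_n=k_n+q^1_n$, so that $|k_n'-k_n|\le k_n/100$. Comparison of sizes shows that $k'_m+k_n=k_l+k'_l$ only if $m=n=l$. Therefore
$$k'(T)=k'(\mathbb N)\cap\big(\{k_l+k'_l:l\in\mathbb N\}-k(T)\big). \tag{6.1}$$

**Lemma 6.2** *Let $t$ be $k$ or $k'$, let $\Gamma_0$ be a recursive subgroup of $\Gamma$, and put $\Xi=\{t_l+t_m-t_n:q_l+q_m-q_n\in\Gamma_0\}$. Let $v\neq0$ belong to a grid $\Lambda$. Then $G,F\subset\Lambda$ solve*
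$$G-G=G,\qquad G\cap\mathbb Zv=\{0\},\qquad F+G=t(\mathbb N)v+G,$$
$$(F-F)\cap G=\{0\},\qquad (F+F-F)\cap(\Xi v+G)\subset\mathbb Zv$$
*if and only if $G$ is a subgroup with $G\cap\mathbb Zv=\{0\}$ and*
$$F=\{t_nv+\phi(q_n):n\in\mathbb N\}$$
*for a homomorphism $\phi:\Gamma\to G$ that vanishes on $\Gamma_0$.*

(Proof) The first four equations say that $G$ is such a subgroup and that $F$ has this form for some map $\phi:\Gamma\to G$. Since $t_{n+1}\ge10t_n$, the equality $t_l+t_m-t_n=t_{l'}+t_{m'}-t_{n'}$ forces $\{l,m,n'\}=\{l',m',n\}$ as multisets. So $t_l+t_m-t_n\in\Xi$ if and only if $q_l+q_m-q_n\in\Gamma_0$. The last equation therefore says that
$$\phi(q_l)+\phi(q_m)=\phi(q_n)\quad\text{whenever}\quad q_l+q_m-q_n\in\Gamma_0 .$$
This holds exactly when $\phi$ is additive and vanishes on $\Gamma_0$. ∎

## 7. Classes of cones defined by identities

We can now prove the main result. All cones in this section have dimension at least $2$, and a class may contain cones of different dimensions.

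**Theorem 7.1** *For a class $\mathcal C$ of cones, the following are equivalent.*

*(1) There is an identity that is valid for $D$ if and only if $D\in\mathcal C$.*

*(2) There is such an identity of the form (5.1).*

*(3) $\mathcal C$ is invariant and $\Pi^1_1$.*

(Proof) By Proposition 4.1, it remains to derive (2) from (3). We construct a system that has an exact solution if $D\notin\mathcal C$, and has a rough solution only if $D\notin\mathcal C$. Lemma 5.1 then gives (2).

*Step 1. The system.* Let $\mathcal T$ consist of the pairs
$$T_0=\{n\ge n_0:q_n\in\mathbb Z^r\setminus\operatorname{int}D_0\},\qquad T_1=\{n\ge n_0:q_n\in\mathbb Z^r\cap\operatorname{int}D_0\}, \tag{7.1}$$
where $r\ge3$, $n_0\in\mathbb N$, and $D_0\subset R^r$ is a cone not in $\mathcal C$. If $R^2_+\notin\mathcal C$, add the pair $(\{0\},\{0\})$. Since being a code is arithmetical, $\mathcal T$ is $\Sigma^1_1$.

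Take two copies of (5.2), for variables $M$ and $M'$, with grids $\Lambda$ and $\Lambda'$. Over $\Lambda$, impose (5.4), (5.5) and the equations of Lemma 6.1. Declare $V,L,K_0,K_1$ to be unknowns over $\Lambda'$ as well.

In a rough solution these four variables have the same roundings in both grids. Indeed, for each $n$ there is $\lambda'_n\in\Lambda'$ within $12$ of $nv$. Then $\|\lambda'_{n+1}-\lambda'_n-\lambda'_1\|\le36$, so $\lambda'_n=n\lambda'_1$ for $n\ge1$. Letting $n\to\infty$ gives $v=\lambda'_1\in\Lambda'$. Hence a point within $6$ of $\mathbb Zv$ has the same rounding in $\Lambda$ and $\Lambda'$. The constants of Section 6 and the sets $k(T_i)v$ are thus available over both grids.

Impose the equations of Lemma 6.2 twice.

- Over $\Lambda$, use unknowns $G,F$, with $t=k'$ and $\Gamma_0=\mathbb Z^2$.
- Over $\Lambda'$, use unknowns $G',F'$, with $t=k$ and $\Gamma_0=\{q:q^2=0\}$.

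In a solution of these equations, $F$ and $F'$ consist respectively of the points
$$b_n=k'_nv+\phi(q_n),\qquad a_n=k_nv-q_n^2w .$$
Here $w\in\Lambda'$, and $\phi(q)$ does not depend on $q^1,q^2$. Define a homomorphism $\Phi:\Gamma\to R^p$ by
$$\Phi q=q^1v+q^2w+\phi(q),\qquad\text{so that}\qquad b_n-a_n=\Phi q_n .$$
Using (6.1), introduce for $i=0,1$ the unknowns
$$F_i=F\cap(k'(T_i)v+G),\qquad F'_i=F'\cap(k(T_i)v+G').$$
They select the points $b_n$ and $a_n$ with $n\in T_i$. Add the equation
$$(F_0\cup F_1)+\mathbb Zv=\Lambda. \tag{7.2}$$
Finally, with a new variable $W$, add the conditions
$$F'_1\preceq F_1,\qquad F_0-F'_0\not>0, \tag{7.3}$$
$$W-W\preceq\{0\},\qquad\operatorname{Cover}(M,\ M+W). \tag{7.4}$$

We note one estimate. For fixed $r$ and $q_n\in\mathbb Z^r$, both $a_n$ and $b_n$ equal $k_nv+O(n)$. Since $\gamma(\pm v)>90$, there is a constant $c$ such that
$$\gamma(a_n-b_m)\ge90|k_n-k_m|-c\max\{m,n\}\qquad(q_m,q_n\in\mathbb Z^r). \tag{7.5}$$
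For $m\neq n$, the right side tends to $+\infty$ with $\max\{m,n\}$.

*Step 2. If $D\notin\mathcal C$, there is an exact solution.* Choose $e>0$ and a hyperplane $S$ with $S\cap D=\{0\}$. The function $\gamma$ is positive on $S\setminus\{0\}$. So $S$ has a basis $v,v_3,\dots,v_p$ such that
$$\gamma\Big(x^1v+\sum_{i\ge3}x^iv_i\Big)\ge101\max_i|x^i|$$
for all real coefficients. This basis generates a wide grid $\Lambda$.

Let every point of $S$ be within $\rho$ of $\Lambda$, and put $W=\{2\rho e\}$. A point $s+\tau e$ with $s\in S$ is $\geqq$ a point of $\Lambda$ if $\tau\ge\rho$, and is $\leqq$ a point of $\Lambda+W$ otherwise. Thus (7.4) holds. The sets $\operatorname{Inf}\Lambda$ and $\operatorname{Sup}(\Lambda+W)$ lie in $R^p$, because $S$ supports $D$.

If $p=2$, then $D$ is isomorphic to $R^2_+$, so $(\{0\},\{0\})\in\mathcal T$. Use this pair, with $\Lambda'=\Lambda=\mathbb Zv$ and $G=G'=\{0\}$. Then (7.2) and (7.3) hold.

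If $p\ge3$, put $w=v_3+e$ and $\Lambda'=\mathbb Zv+\mathbb Zw$. This grid is wide, since $\gamma(iv+jw)=\gamma(iv+jv_3)+j$. Put
$$G=\sum_{i=3}^p\mathbb Zv_i,\qquad G'=\mathbb Zw,\qquad\phi(q)=\sum_{i=3}^pq^iv_i .$$
The restriction of $\Phi$ to $\mathbb Z^p$ extends to a linear isomorphism of $R^p$. By invariance, $D_0=\Phi^{-1}D$ is not in $\mathcal C$. Take (7.1) with $r=p$. By (7.5), we can choose $n_0$ so large that $b_m-a_n\notin D$ for distinct $m,n\in T_0\cup T_1$. Since $b_n-a_n=\Phi q_n$, (7.3) holds. Each element of $G$ equals $\phi(q)$ for infinitely many $q\in\mathbb Z^p$, so (7.2) holds too.

*Step 3. In a rough solution, the span $S$ of $\Lambda$ is a hyperplane.* By (7.4), $W$ is bounded, and for some $\rho$
$$R^p=(S+D-\rho e)\cup(S-D+\rho e).$$
By Lemma 5.2, $S\cap D=\{0\}$. Hence the image of $D$ in $R^p/S$ is a pointed closed convex cone. Apply the displayed equality to $nx$ and let $n\to\infty$. We find that this cone and its negative cover $R^p/S$. A sphere of positive dimension is connected, so $\dim R^p/S\le1$. Equality holds because $e\notin S$.

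*Step 4. A rough solution forces $D\notin\mathcal C$.* If $(T_0,T_1)$ is the additional pair, then (7.2) gives $\Lambda=\mathbb Zv$. So $p=2$, and $D$ is isomorphic to $R^2_+\notin\mathcal C$.

Otherwise $(T_0,T_1)$ has the form (7.1). Restrict $\Phi$ to $\mathbb Z^r$ and extend it to a linear map $R^r\to R^p$.

Let $n\in T_1$. By (7.3) and rounding, some $m\in T_1$ satisfies $\gamma(a_n-b_m)\le13$. For large $n$, (7.5) forces $m=n$, that is, $\Phi q_n\geqq-13e$. Apply this to the large multiples of a point $q\in\mathbb Z^r\cap\operatorname{int}D_0$. We obtain $\Phi q\in D$, and by density
$$\Phi D_0\subset D. \tag{7.6}$$
For $n\in T_0$, the second condition of (7.3) gives $\Phi q_n\not\geqq13e$. Taking large multiples again, we find that $\Phi q\notin\operatorname{int}D$ for every $q\in\mathbb Z^r\setminus\operatorname{int}D_0$. Rational points are dense in the open set $\Phi^{-1}(\operatorname{int}D)$, so
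$$\Phi^{-1}(\operatorname{int}D)\subset D_0. \tag{7.7}$$

The range of $\Phi$ contains $v$ and $\phi(\mathbb Z^r)$. By (7.2) it contains $S$. If it were equal to $S$, then (7.6) would give $\Phi D_0\subset S\cap D=\{0\}$. This would force $\Phi=0$, although $v\ne0$. By Step 3, $\Phi$ is therefore onto.

The set in (7.7) is then nonempty and invariant under translation by $\ker\Phi$. As $D_0$ contains no line, $\Phi$ is injective. Now (7.6) and (7.7) give $D=\Phi D_0$, and so $D\notin\mathcal C$. This completes the proof. ∎

**Corollary 7.1** *Among cones of dimension at least $2$, each of the following classes is defined by a single identity.*

*(1) The cones whose dimension belongs to a given $\Pi^1_1$ set of integers, for instance the primes.*

*(2) The polyhedral cones.*

*(3) The cones linearly isomorphic to a given cone with arithmetical code.*

*(4) The cones linearly isomorphic to a Lorentz cone. The same holds for the cones of positive semidefinite matrices.*

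*In particular, two cones with the same valid identities have the same dimension. They are linearly isomorphic if one of them has an arithmetical code.*

(Proof) All these classes are invariant, and (1) is clearly $\Pi^1_1$. We check that the others are arithmetical. Let $d$ be the Hausdorff distance between the intersections of two cones with the Euclidean unit ball. An inequality $d<1/j$ is arithmetical in the codes.

By compactness, $D$ is isomorphic to $D_0$ if and only if there is an integer $c$ with the following property. For every $j$, some rational matrix $\Psi$ has $d(\Psi D_0,D)<1/j$, while $\Psi$ and $\Psi^{-1}$ have norm at most $c$. This proves (3). It also proves (4), since in suitable coordinates those cones have codes that are recursive uniformly in the dimension.

Similarly, $D$ is polyhedral if and only if, for some $c$ and every $j$, it is within $1/j$ of a cone generated by $c$ rational vectors. For the sufficiency, normalize the generators to lie on a hyperplane that cuts $D$ in a compact base, and pass to the limit. This proves (2). ∎

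## 8. Conclusion

For $p\ge2$, the identities for Tanino's supremum alone are the same for all cones, and they reduce to identities for unions, sums and negatives of sets. With one infimum inside a supremum, identities express exactly the invariant $\Pi^1_1$ properties of the cone. The independence of the cone seen in the known rules is therefore a property of those particular rules. Moreover, no effective list of axioms and finitary rules of inference yields exactly the identities valid for all cones.

Our variables range over arbitrary sets, as in Section 4 of [1], and the counterexamples of Part II use infinite nonconvex sets. We make no claim about identities restricted to convex, finite or supremal sets. The identities given by Theorem 7.1 are long, though Proposition 3.1 shows that a short one can already characterize an important class of cones.
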